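\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}

\begin{document}
\begin{frontmatter}
\title{Best possible lower bounds for the smallest singular value from the Frobenius norm and shifted determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best lower bound for the smallest singular value $\sigma_n$ of a nonsingular $n\times n$ matrix $A$ in terms of $\|A\|_F$ and the values of $\det(A^HA-tI_n)$ at any given shifts $t<\sigma_n^2$. For $n\geqslant3$ and the data used in two bounds of Xu, it is given by one scalar equation, and it is strictly larger than both bounds unless one of them is already exact. Taking each bound as the next shift yields $\sigma_n$ after at most $n-1$ determinants. For every matrix and at every step, this iteration is at least as good as any method that uses data of the same kind and whose shifts never exceed $\sigma_n^2$. In the worst case it needs $(2/\pi^2+o(1))\log n\log(1/\varepsilon)$ determinants for relative accuracy $\varepsilon$, as $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log n)$.
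\end{abstract}
\end{frontmatter}

\section{Introduction}
Throughout, $n\geqslant2$, $M_n$ denotes the complex $n\times n$ matrices, and $A\in M_n$ is nonsingular with singular values $\sigma_1\geqslant\cdots\geqslant\sigma_n>0$. We write
\[
S=\|A\|_F^2=\sum_{i=1}^n\sigma_i^2,\qquad D(t)=\det(A^HA-tI_n)=\prod_{i=1}^n(\sigma_i^2-t).
\]
Several lower bounds for $\sigma_n$ are built from $S$ and $D(0)=|\det A|^2$. The bound of Yu and Gu \cite{YG} (see also \cite{PP}) and its refinement by Zou \cite{Zou} are
\[
l=|\det A|\left(\frac{n-1}{S}\right)^{(n-1)/2},\qquad
l_0=|\det A|\left(\frac{n-1}{S-l^2}\right)^{(n-1)/2}.
\]
Lin and Xie \cite{LX} proved $\sigma_n\geqslant a>l_0$, where $a$ is the least positive root of
\[
a^2(S-a^2)^{n-1}=(n-1)^{n-1}D(0).
\]
Xu \cite{Xu1} brought in a second determinant, $D(l_0^2)$. He proved $\sigma_n\geqslant l_1$ and $\sigma_n\geqslant b$, where
\[
l_1^2=l_0^2+D(l_0^2)\left(\frac{n-1}{S-nl_0^2}\right)^{n-1}
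\]
and $b$ is the least positive root of
\begin{equation}\label{eq:b}
b^2=l_0^2+D(l_0^2)\left(\frac{n-1}{S-b^2-(n-1)l_0^2}\right)^{n-1}.
\end{equation}
Later, in \cite{Xu2}, he showed that the sequence
\begin{equation}\label{eq:xu}
a_1=a,\qquad a_{k+1}^2=a_k^2+D(a_k^2)\left(\frac{n-1}{S-(n-1)a_k^2}\right)^{n-1}
\end{equation}
increases to $\sigma_n$. Each step of these methods uses the latest determinant only.

Optimal bounds are known for certain small sets of data: the trace and the determinant \cite{MV}, the data of a Laguerre step \cite{Ya}, and those of a quasi-Laguerre step \cite{XZou}. Related iterations for polynomials with real zeros appear in \cite{Fo,Me}. Louis and Vempala \cite{LV} approximate the extreme zero of such a polynomial, with all zeros in $[-1,1]$, to within $\varepsilon$ from $O(\log n\log(1/\varepsilon))$ values.

Here we find the optimal bound for $S$ and any number of shifts below $\sigma_n^2$ (Theorem \ref{thm:best}). For $n\geqslant3$ and the data $S,D(0),D(l_0^2)$ of \cite{Xu1}, this is an explicit number $c$, with $c>b>l_1$ unless $b=\sigma_n$ (Theorem \ref{thm:two}). The resulting iteration reaches $\sigma_n$ in finitely many steps. It dominates, term by term, every method based on $S$ and on values or derivatives of $D$ at points that never exceed $\sigma_n^2$ (Theorem \ref{thm:iter}). This covers \eqref{eq:xu} and the Newton, Laguerre and quasi-Laguerre iterations started from $0$. Theorem \ref{thm:rate} gives the worst-case speed with its exact constant $2/\pi^2$, as $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log n)$. We count evaluations in exact arithmetic. The work of solving the equations that define the bounds is not counted.

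Counting sign changes is a standard tool for Chebyshev systems \cite{KS}, and the extremal spectra of Theorem \ref{thm:best} are analogues of those known for prescribed power sums \cite{Ur,Ko}. Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS} used Chebyshev polynomials to study how well the leading coefficients determine the largest zero. In Theorem \ref{thm:rate} the classical Chebyshev rational functions \cite{BE} play that role.

\section{Main results}
Let $x=(x_1,\dots,x_n)=(\sigma_n^2,\dots,\sigma_1^2)$. All vectors below are real and arranged in nondecreasing order, and $D_y(t)=\prod_i(y_i-t)$. A \emph{list of shifts} is a finite multiset $T$ of real numbers less than $x_1$. Its \emph{data} are $n$, $S$, and the values $D(t),\dots,D^{(j-1)}(t)$ for each $t$ that occurs $j$ times in $T$. Put $\omega_T(s)=\prod_{t\in T}(s-t)$. The spectra compatible with the data form the set
\[
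V(T)=\Big\{y:\ y_1>t\text{ for all }t\in T,\quad \sum_iy_i=S,\quad \omega_T\text{ divides }D_y-D\Big\}.
\]
It contains $x$. If $T$ is nonempty, then $V(T)$ is bounded, and the condition $D_y(\max T)=D(\max T)>0$ keeps $y_1$ away from $\max T$. So $V(T)$ is compact, and we define
\[
\Lambda(T)=\min_{y\in V(T)}y_1 .
\]
For two vectors $y,z$ put $J_{y,z}(f)=\sum_i\int_{y_i}^{z_i}f(s)\,ds$. Zero entries are ignored when we count the sign changes of $z-y$.

\begin{lem}\label{lem:sign}
Let $T$ be a list of $m\geqslant0$ shifts and let $y,z\in V(T)$.
\begin{enumerate}
\item[(i)] $J_{y,z}(P/\omega_T)=0$ for every polynomial $P$ of degree at most $m$.
\item[(ii)] If $y\ne z$, then $z-y$ has at least $m+1$ sign changes.
\item[(iii)] If $z-y$ has exactly $m+1$ sign changes and $z_1>y_1>u$, then
\[
J_{y,z}\left(\frac1{(s-u)\omega_T(s)}\right)>0.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $P/\omega_T$ is a linear combination of $1$ and the functions $(s-t)^{-j}$, where $t\in T$ and $j$ is at most the multiplicity of $t$. We have $J_{y,z}(1)=0$, and $(j-1)!\,J_{y,z}((s-t)^{-j})$ is the derivative of order $j-1$ of $\log D_z-\log D_y$ at $t$, which vanishes. This proves (i).

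Let $z-y\neq0$ have $q$ sign changes. Interchanging $y$ and $z$ if necessary, assume that its first nonzero entry is positive. Suppose that $i<j$ and that $z_i-y_i$, $z_j-y_j$ have opposite signs. Since both vectors are ordered, $\max(y_i,z_i)\leqslant\min(y_j,z_j)$. Hence there are points $\xi_1<\cdots<\xi_q$ separating the intervals of integration that belong to consecutive runs of equal sign. Inside the $i$th interval, $P(s)=\prod_p(\xi_p-s)$ has the sign of $z_i-y_i$. Thus $J_{y,z}(Pf)>0$ for every positive continuous $f$. With $f=1/\omega_T$, part (i) forces $q\geqslant m+1$.

If $q=m+1$, write $P(s)=P(u)+(s-u)P_1(s)$ with $\deg P_1=m$. By (i),
\[
0<J_{y,z}\left(\frac{P(s)}{(s-u)\omega_T(s)}\right)=P(u)\,J_{y,z}\left(\frac1{(s-u)\omega_T(s)}\right).
\]
Since $u<\xi_1$, we have $P(u)>0$, and (iii) follows.
\end{proof}

A \emph{chain of length $k$} in $y$ is a choice of indices $i_1<\cdots<i_k$ such that
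\[
y_{i_1}\leqslant y_{i_2}<y_{i_3}\leqslant y_{i_4}<y_{i_5}\leqslant\cdots,
\]
with strict inequality after each even position. Let $\kappa$ be the greatest length of a chain in $x$. If $A$ has $r$ distinct singular values, then $2\leqslant\kappa\leqslant\min(n,2r)$.

\begin{thm}\label{thm:best}
Let $T$ be a list of $m\geqslant1$ shifts.
\begin{enumerate}
\item[(i)] Exactly one $y\in V(T)$ has no chain of length $m+2$. It is the only member of $V(T)$ whose first entry is $\Lambda(T)$.
\item[(ii)] $\sigma_n^2\geqslant\Lambda(T)>\max T$, and $\sigma_n^2=\Lambda(T)$ if and only if $m\geqslant\kappa-1$.
\item[(iii)] Every number in $[\Lambda(T),\sigma_n^2]$ is the first entry of a member of $V(T)$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose first that $y\in V(T)$ has a chain of length $m+2$. We may take $i_1=1$. Put
\[
h(s)=\prod_{p=1}^{m+2}(y_{i_p}-s),\qquad h_\eta=h-\eta\,\omega_T\quad(\eta>0).
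\]
Each zero of $h$ is simple or double. A double zero has an even number of zeros to its left, so $h$ is positive on both sides of it. As $\omega_T>0$ at the zeros of $h$, for small $\eta$ each double zero splits into two real zeros of $h_\eta$. The simple zeros remain real. Moreover $h_\eta(y_1)<0$, while $h>0$ to the left of $y_1$, so the least zero moves to the left.

The two leading coefficients of $h_\eta$ and $h$ agree, and $\omega_T$ divides $h_\eta-h$. Replacing the entries of the chain by the zeros of $h_\eta$ therefore gives another member of $V(T)$. So the first entry can be decreased by an arbitrarily small positive amount. In particular, a minimizer of $y_1$ has no chain of length $m+2$.

Now let $y$ have no such chain, and let $z$ be any ordered vector. There cannot be indices $i_1<\cdots<i_{m+2}$ with $z-y$ positive at $i_2,i_4,\dots$ and negative at $i_3,i_5,\dots$. Indeed, they would form a chain, because $y_{i_p}<z_{i_p}\leqslant z_{i_{p+1}}<y_{i_{p+1}}$ for even $p$. It follows that
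\begin{equation}\label{eq:count}
z-y\text{ has at most }m+1\text{ sign changes, and at most }m\text{ if }z_1\leqslant y_1.
\end{equation}
For the first claim, take $m+3$ indices with alternating signs and drop the first or the last. For the second, take $m+2$ such indices; if the first sign is positive, put the index $1$ in front and drop the last index.

If also $y\in V(T)$, then \eqref{eq:count} and Lemma \ref{lem:sign}(ii) show that every other $z\in V(T)$ has $z_1>y_1$. This proves (i). Part (ii) follows because $x\in V(T)$.

For (iii), let $\Lambda(T)\leqslant\alpha\leqslant x_1$ and minimize $z_1$ over the nonempty compact set $\{z\in V(T):z_1\geqslant\alpha\}$. If the minimum exceeded $\alpha$, the minimizer would have a chain of length $m+2$ by (i). Its first entry could then be decreased slightly, a contradiction.
\end{proof}

We call the vector $y$ in (i) the \emph{extremal spectrum} of $T$. When $\Lambda(T)>0$, the matrix ${\rm diag}(\sqrt{y_1},\dots,\sqrt{y_n})$ has the same data as $A$, and its smallest singular value is $\Lambda(T)^{1/2}$. So no larger lower bound follows from these data. The extremal spectrum has at most $m+1$ distinct entries. For each pattern of multiplicities, the data give $m+1$ equations in these entries, and any solution in $V(T)$ without a chain of length $m+2$ is the required one.

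For $T=\{\tau\}$, the extremal spectrum is $(\alpha,w,\dots,w)$ with $\tau<\alpha\leqslant S/n$ and
\[
(\alpha-\tau)\left(\frac{S-\alpha}{n-1}-\tau\right)^{n-1}=D(\tau).
\]
The left side is nonpositive for $\alpha\leqslant\tau$ and strictly increasing on $[\tau,S/n]$, so $\alpha$ is the least root. Therefore
\begin{equation}\label{eq:ab}
a^2=\Lambda(\{0\}),\qquad b^2=\Lambda(\{l_0^2\}).
\end{equation}
Thus $b$ is optimal only if $D(0)$ is discarded once $l_0$ has been computed. The next theorem keeps both determinants.

\begin{thm}\label{thm:two}
Let $n\geqslant3$ and $t<\tau<\sigma_n^2$. The function
\[
\Phi(s)=\frac{D(\tau)}{(s-\tau)^{n-2}}-\frac{D(t)}{(s-t)^{n-2}}+(\tau-t)\big(S-t-\tau-(n-2)s\big)
\]
has exactly three zeros in $(\tau,\infty)$, counted with multiplicity. Let $w$ be the middle one and put $u=S-(n-2)w$. Then
\begin{equation}\label{eq:two}
\Lambda(\{t,\tau\})=\frac12\left(u-\sqrt{(u-2t)^2-\frac{4D(t)}{(w-t)^{n-2}}}\right).
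\end{equation}
In particular, $c=\Lambda(\{0,l_0^2\})^{1/2}$ satisfies
\[
\sigma_n\geqslant c\geqslant b>l_1 .
\]
Here $c=\sigma_n$ if and only if $\sigma_2=\cdots=\sigma_{n-1}$. Also $c>b$ unless $\sigma_1=\cdots=\sigma_{n-1}$, in which case $b=\sigma_n$.
\end{thm}

\begin{proof}
A vector has no chain of length $4$ exactly when its entries with indices $2,\dots,n-1$ are equal. So the extremal spectrum is $(\alpha,w,\dots,w,\beta)$ for some $\tau<\alpha\leqslant w\leqslant\beta$. Put $Q(s)=(\alpha-s)(\beta-s)$ and $u=\alpha+\beta=S-(n-2)w$. Then
\[
Q(t)=\frac{D(t)}{(w-t)^{n-2}},\qquad Q(\tau)=\frac{D(\tau)}{(w-\tau)^{n-2}}.
\]
The identity $(u-2t)^2-4Q(t)=(\beta-\alpha)^2$ gives \eqref{eq:two}, and the identity $Q(\tau)-Q(t)=(\tau-t)(\tau+t-u)$ gives $\Phi(w)=0$. Furthermore,
\[
\Phi'(w)=-(n-2)\left(\frac{Q(\tau)}{w-\tau}-\frac{Q(t)}{w-t}+\tau-t\right)
=-\frac{(n-2)(\tau-t)Q(w)}{(w-t)(w-\tau)}\geqslant0 .
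\]
The equation $\Phi''(s)=0$ is equivalent to $\big((s-\tau)/(s-t)\big)^n=D(\tau)/D(t)$. It has one root in $(\tau,\infty)$, and that root is simple. So $\Phi$ has at most three zeros there. Their number is odd, since $\Phi$ tends to $+\infty$ at $\tau$ and to $-\infty$ at $\infty$. If $\Phi'(w)>0$, there is a zero on each side of $w$. If $\Phi'(w)=0$, then $w$ is a multiple zero. In both cases there are three zeros, and $w$ is the middle one.

The inequality $\sigma_n\geqslant c$ and its case of equality follow from Theorem \ref{thm:best}. Since $V(\{0,l_0^2\})\subseteq V(\{l_0^2\})$, \eqref{eq:ab} gives $c\geqslant b$. Since $b>l_0$, \eqref{eq:b} gives $b>l_1$.

Finally, suppose that $c=b$. By the uniqueness in Theorem \ref{thm:best}(i), the extremal spectrum $y$ of $\{l_0^2\}$ belongs to $V(\{0,l_0^2\})$. By \eqref{eq:count}, $x-y$ has at most two sign changes. Lemma \ref{lem:sign}(ii) then forces $x=y$, so $\sigma_1=\cdots=\sigma_{n-1}$ and $b=\sigma_n$.
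\end{proof}

To compare different methods, we need to know how $\Lambda$ depends on the shifts.

\begin{lem}\label{lem:mono}
If one member $t$ of a list $T$ is replaced by $t'$, where $t<t'<\sigma_n^2$, then the new list $T'$ satisfies $\Lambda(T')\geqslant\Lambda(T)$.
\end{lem}

\begin{proof}
Let $T$ have $m$ members, and let $T_0$ consist of the $m-1$ that are kept. Let $y$ and $y'$ be the extremal spectra of $T$ and $T'$. Suppose that $y_1'<y_1$, and put
\[
f(s)=\frac1{\omega_{T'}(s)}=\frac1{(s-t')\omega_{T_0}(s)}=\frac1{\omega_T(s)}+\frac{t'-t}{(s-t')\omega_T(s)}.
\]
Both $y$ and $y'$ lie in $V(T_0)$. By Lemma \ref{lem:sign}(ii) and \eqref{eq:count}, $y-y'$ has exactly $m$ sign changes. As $t'<y_1'<y_1$, Lemma \ref{lem:sign}(iii) for $T_0$ gives $J_{y',y}(f)>0$.

If $x\neq y$, then $x_1>y_1$, and for the same reasons $x-y$ has exactly $m+1$ sign changes. Parts (i) and (iii) of Lemma \ref{lem:sign} for $T$ then give $J_{y,x}(f)>0$. If $x=y$, this quantity is zero. Hence
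\[
J_{y',x}(f)=J_{y',y}(f)+J_{y,x}(f)>0,
\]
which contradicts Lemma \ref{lem:sign}(i) for $T'$.
\end{proof}

Consider a rule that chooses real numbers $s_1,s_2,\dots$ in turn. After choosing $s_k$ it receives $D^{(j)}(s_k)$, where $j\geqslant0$ is the number of times this point was chosen before. The choice of $s_k$ may depend in any way on $n$, $S$ and the $k-1$ values already received. We call the rule a \emph{safe method} if $s_k\leqslant\sigma_n^2$ for every $k$ and every nonsingular $A\in M_n$. Thus $s_{m+1}$ is a lower bound obtained from $m$ evaluations. For instance, \cite{Xu1} uses the points $0,l_0^2,b^2$, and \eqref{eq:xu} uses $0,a_1^2,a_2^2,\dots$.

\begin{thm}\label{thm:iter}
Let $t_1=0$. Put
\[
t_{k+1}=\Lambda(\{t_1,\dots,t_k\})
\]
if $D(t_k)\ne0$, and $t_{k+1}=t_k$ otherwise. This is a safe method, and
\[
0=t_1<t_2<\cdots<t_\kappa=\sigma_n^2 .
\]
So it finds $\sigma_n$ from exactly $\kappa-1\leqslant\min(n-1,2r-1)$ determinants, where $r$ is the number of distinct singular values. Every safe method satisfies $s_k\leqslant t_k$ for all $k$ and all nonsingular $A\in M_n$.
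\end{thm}

\begin{proof}
All but the last assertion follow from Theorem \ref{thm:best}(ii). We prove the last one by induction. Matrices with a given Frobenius norm can have arbitrarily small $\sigma_n$, so $s_1\leqslant0=t_1$.

Assume that $s_j\leqslant t_j$ for $j\leqslant k$. If $t_{k+1}=\sigma_n^2$, there is nothing to prove. Otherwise $T=\{s_1,\dots,s_k\}$ is a list of shifts. Raising its members one at a time, we obtain $\Lambda(T)\leqslant t_{k+1}$ from Lemma \ref{lem:mono}. By Theorem \ref{thm:best}(iii), some $y\in V(T)$ has $y_1=t_{k+1}>0$. On the matrix ${\rm diag}(\sqrt{y_1},\dots,\sqrt{y_n})$, the method receives the same first $k$ values as on $A$, so it chooses the same $s_{k+1}$. As the method is safe, $s_{k+1}\leqslant y_1=t_{k+1}$.
\end{proof}

Let $N(n,\varepsilon)$ be the least $m$ such that $t_{m+1}\geqslant(1-\varepsilon)\sigma_n^2$ for all nonsingular $A\in M_n$. By Theorem \ref{thm:iter}, no safe method guarantees this accuracy with fewer evaluations. Logarithms are natural.

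\begin{thm}\label{thm:rate}
Put $L=\log(1/\varepsilon)$.
\begin{enumerate}
\item[(i)] If $\gamma>2/\pi^2$, then $N(n,\varepsilon)\leqslant\gamma L\log n$ whenever $n$ and $L$ exceed a constant depending only on $\gamma$.
\item[(ii)] If $0<\gamma<2/\pi^2$, there is $\eta>0$ such that $N(n,\varepsilon)>\gamma L\log n$ for all sufficiently large $n$ and all $1\leqslant L\leqslant n^\eta$.
\end{enumerate}
Consequently, as $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log n)$,
\[
N(n,\varepsilon)=\left(\frac2{\pi^2}+o(1)\right)\log n\,\log\frac1\varepsilon .
\]
\end{thm}

\begin{proof}
We scale $A$ so that $\sigma_n=1$ and subtract $1$ from all eigenvalues and shifts. The sets $V(T)$ and the numbers $\Lambda(T)$ are translated accordingly, and now $x_1=0$.

Given $q$ positive numbers $d_j$, write $s=-w^2$ and put
\[
h(s)=\frac12\Big(\prod_j(\sqrt{d_j}+w)^2+\prod_j(\sqrt{d_j}-w)^2\Big),\qquad R(s)=\frac{h(s)}{\prod_j(s+d_j)}.
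\]
Then $h$ is a polynomial in $s$ of degree $q$. Its leading coefficient is $(-1)^q$, and it is positive for $s\leqslant0$. Also $R=(B+B^{-1})/2$, where $B=\prod_j(\sqrt{d_j}+w)/(\sqrt{d_j}-w)$. Hence
\begin{align}
R(s)&=\cos\Big(2\sum_j\arctan\sqrt{s/d_j}\Big)&&(s\geqslant0),\label{eq:cos}\\
R(-\delta)&=\cosh\Big(\sum_jG\big(\log(d_j/\delta)\big)\Big)&&(0<\delta<\min_jd_j),\label{eq:cosh}
\end{align}
where $G(v)=\log\coth(v/4)$. By \eqref{eq:cos}, $h$ has $q$ simple positive zeros. The function $G$ is positive, decreasing and convex on $(0,\infty)$, and
\[
\int_0^\infty G(v)\,dv=\sum_{j\text{ odd}}\frac2j\int_0^\infty e^{-jv/2}\,dv=\frac{\pi^2}2 .
\]
In particular, $R(-\delta)$ increases with $\delta$.

\smallskip
\emph{Proof of (i).} Choose $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
(1-\eta)^2\gamma\int_\eta^\infty G(v)\,dv>1 .
\end{equation}
Let $m=\lfloor\gamma L\log n\rfloor$ and $d_j=1-t_j=e^{-v_j}$. Suppose that $t_{m+1}<1-\varepsilon$, so that $0=v_1<\cdots<v_{m+1}<L$.

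For $3\leqslant k\leqslant m$, form $R$ from $d_1,\dots,d_{k-2}$ and put
\[
F(s)=\int_s^0\frac{R(u)\,du}{(u+d_{k-1})(u+d_k)} .
\]
Let $y$ be the extremal spectrum of $\{-d_1,\dots,-d_k\}$, so that $y_1=-d_{k+1}$. Lemma \ref{lem:sign}(i) gives $\sum_iF(y_i)=\sum_iF(x_i)$. We have $F>0$ on $(-d_k,0)$. For $s\geqslant0$, \eqref{eq:cos} gives
\[
|F(s)|\leqslant\int_0^\infty\frac{du}{(u+\sqrt{d_{k-1}d_k})^2}=\frac1{\sqrt{d_{k-1}d_k}} .
\]
Restricting the integral for $F(y_1)$ to $[-d_{k+1},-e^{-\eta}d_{k+1}]$, we obtain
\[
\frac{(1-e^{-\eta})d_{k+1}}{d_{k-1}d_k}R(-e^{-\eta}d_{k+1})\leqslant F(y_1)\leqslant\frac{2n}{\sqrt{d_{k-1}d_k}} .
\]
By \eqref{eq:cosh} and the inequality $\cosh v\geqslant e^v/2$,
\[
\sum_{j=1}^{k-2}G(v_{k+1}-v_j+\eta)\leqslant\log\frac{4n}{1-e^{-\eta}}+v_{k+1}-v_{k-1}.
\]

Sum over $k$, and group the terms on the left according to $p=k+1-j$. For $3\leqslant p\leqslant\eta m$, there are $m+1-p\geqslant(1-\eta)m$ terms, and the differences $v_{j+p}-v_j$ add up to at most $pL$. Put $\lambda=L/((1-\eta)m)$. By Jensen's inequality, these terms contribute at least $(1-\eta)m\,G(p\lambda+\eta)$. Comparing the sum over $p$ with an integral and dividing by $m$, we get
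\[
(1-\eta)^2\frac mL\int_{3\lambda+\eta}^{\eta L}G(v)\,dv\leqslant\log\frac{4n}{1-e^{-\eta}}+\frac{2L}m .
\]
As $n,L\to\infty$, we have $m/(L\log n)\to\gamma$ and $\lambda\to0$. So this contradicts \eqref{eq:eta} once $n$ and $L$ are large enough.

\smallskip
\emph{Proof of (ii).} Let $K\geqslant1$ and let $m\geqslant1$ be an integer. This time put
\[
d_j=e^{-(j-1)/K}\quad(j\geqslant0),\qquad M=\lfloor4K^2e^{\pi^2K/2}\rfloor+1 .
\]
For $1\leqslant k\leqslant m$, let $h_k$ and $R_k$ be formed from $d_0,\dots,d_k$. Assume that
\begin{equation}\label{eq:size}
n\geqslant1+\tfrac12Mm(m+3).
\end{equation}
Let $x$ consist of $M$ copies of the zeros of each of $h_1,\dots,h_m$, with all remaining entries equal to $0$. By \eqref{eq:size}, at least one entry is $0$. We take $A={\rm diag}(\sqrt{1+x_i})$ and claim that
\begin{equation}\label{eq:claim}
\Lambda(\{-d_1,\dots,-d_k\})\leqslant-d_{k+1}\qquad(1\leqslant k\leqslant m).
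\end{equation}

Fix $k$, and write $h=h_k$, $R=R_k$, $\delta=d_{k+1}$ and $\omega(s)=\prod_{j=1}^k(s+d_j)$. For $s\notin[-\delta,0]$,
\[
g(s):=\Big(\frac s{s+\delta}\Big)^{1/M}=1-\int_0^\delta\frac{d\mu(u)}{s+u},\qquad
d\mu(u)=\frac{\sin(\pi/M)}\pi\Big(\frac u{\delta-u}\Big)^{1/M}du .
\]
This follows by expanding both sides in powers of $1/s$, using the beta integral, and continuing analytically. The measure $\mu$ has mass $\delta/M$. Define
\[
H(s)=h(s)-\int_0^\delta\frac{h(s)-h(-u)\omega(s)/\omega(-u)}{s+u}\,d\mu(u).
\]
The numerator vanishes at $s=-u$. So $H$ is a real polynomial of degree $k+1$, with the same leading coefficient as $h$. For $s\notin[-\delta,0]$,
\[
H(s)=h(s)g(s)+\omega(s)\int_0^\delta\frac{(d_0-u)R(-u)}{s+u}\,d\mu(u).
\]
Consequently
\begin{equation}\label{eq:match}
H=hg\ \text{ at }-d_1,\dots,-d_k,\qquad H/h=g+O(s^{-2})\ \text{ as }s\to\infty .
\end{equation}

Let $0<\xi_1<\cdots<\xi_k$ be the points where the argument of the cosine in \eqref{eq:cos} equals $\pi,\dots,k\pi$. Then $h(\xi_i)=(-1)^i(\xi_i+d_0)\omega(\xi_i)$. We have
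\[
\frac\pi2\leqslant\sum_{j=0}^k\sqrt{\xi_1/d_j}\leqslant\sqrt{\xi_1/\delta}\sum_{p\geqslant1}e^{-p/(2K)}\leqslant2K\sqrt{\xi_1/\delta},
\]
so $\delta/\xi_1\leqslant2K^2$. By \eqref{eq:cosh},
\[
R(-\delta)\leqslant\exp\sum_{p\geqslant1}G(p/K)\leqslant e^{\pi^2K/2}.
\]
Therefore
\[
\left|\frac{H(\xi_i)}{h(\xi_i)}-1\right|\leqslant\frac\delta{M\xi_1}\big(1+R(-\delta)\big)\leqslant\frac{4K^2e^{\pi^2K/2}}M<1 .
\]
Thus $H$ has the sign of $h$ at $-d_k,\xi_1,\dots,\xi_k$ and near $+\infty$. These signs alternate, so all $k+1$ zeros of $H$ are real and exceed $-d_k$.

In $x$, replace the zeros of $s\,h(s)^M$ by those of $(s+\delta)H(s)^M$. By \eqref{eq:match}, these two polynomials agree at $-d_1,\dots,-d_k$. Their ratio is $1+O(s^{-2})$, so their zeros have the same sum. The new vector therefore lies in $V(\{-d_1,\dots,-d_k\})$. It has the entry $-\delta$, which proves \eqref{eq:claim}.

Since $t_1=1-d_1$, Lemma \ref{lem:mono} and \eqref{eq:claim} give, by induction,
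\[
t_{m+1}\leqslant1-d_{m+1}=1-e^{-m/K}.
\]
Choose $\gamma'\in(\gamma,2/\pi^2)$ and $\eta>0$ with $2\eta<1-\pi^2\gamma'/2$. Take $K=\gamma'\log n$ and $m=\lfloor\gamma L\log n\rfloor$. For $1\leqslant L\leqslant n^\eta$, the right side of \eqref{eq:size} is $O(n^{2\eta+\pi^2\gamma'/2}\log^4n)$. So \eqref{eq:size} holds for large $n$. As $m/K<L$, we get $t_{m+1}<1-\varepsilon$. Hence $N(n,\varepsilon)\geqslant m+1>\gamma L\log n$.
\end{proof}

\section{Numerical examples}
The bounds $l_1$, $b$ and $c$ below are all computed from the same three numbers $S$, $D(0)$ and $D(l_0^2)$.

\begin{ex}
The third example of \cite{Xu1} is
\[
A=\begin{bmatrix}3&2&0\\1&9&5\\0&5&7\end{bmatrix}.
\]
\end{ex}
To four decimal places,
\[
a=1.0367,\qquad l_1=1.3434,\qquad b=1.3455,\qquad c=\sigma_3=1.9619 .
\]
By Theorem \ref{thm:two}, $c$ is exact for every nonsingular matrix of order $3$.

\begin{ex}
Let $A={\rm diag}(4,3,2,1)$, so that $\sigma_4=1$.
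\end{ex}
Here $S=30$, $D(0)=576$, $l_0^2\approx0.61049$ and $D(l_0^2)\approx170.456$. The middle zero of $\Phi$ is $w\approx5.7703$, and to four decimal places
\[
a=0.7828,\qquad l_1=0.9113,\qquad b=0.9143,\qquad c=0.9951 .
\]
The iteration of Theorem \ref{thm:iter} gives $t_4=1$ from three determinants.

\begin{ex}
Let $n\geqslant3$ and $A={\rm diag}(\rho,1,\dots,1)$ with $\rho>1$.
\end{ex}
Theorem \ref{thm:two} gives $c=\sigma_n=1$ for every $\rho$. On the other hand, $D(t)\leqslant\rho^2$ on $[0,1]$, so \eqref{eq:b} and \eqref{eq:xu} give
\[
b^2\leqslant2\rho^2\left(\frac{n-1}{\rho^2-1}\right)^{n-1},\qquad
a_k^2\leqslant\frac{k(n-1)^{n-1}}{\rho^{2(n-2)}} .
\]
Thus $c/b\to\infty$ as $\rho\to\infty$. For fixed $n$, the number of steps that \eqref{eq:xu} needs to reach $\sigma_n/2$ is also unbounded.

\end{document}
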